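# SYNCHRONOUS BOLTZMANN MACHINES : SHARP RELAXATION RATES FOR THE GRADIENT FORMULA

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

In [Az], Azencott studied Boltzmann machines with interactions of arbitrary order, in which all neurons fire simultaneously. His main result, Theorem 8.21, concerns finite networks. It gives the gradient of the equilibrium mean $\ell$ of a score $f$ as a series of delayed correlations,

$$\frac{\partial \ell}{\partial w_C}=-\frac1T\sum_{k\ge0}\operatorname{cov}\big[f(Y^0),u_C(Y^{-k-1},Y^{-k})\big].\tag{1.1}$$

Here $Y$ is the stationary chain and $u_C$ is the unexpected transition activity of the clique $C$. The theorem leaves open how large the series can be on a large network, and when it survives on an infinite one.

Formulas of this kind go back to Schweitzer [S]. They are now known under geometric ergodicity [G.O.], under a spectral gap [H.M.], and uniformly in the network size under a gap hypothesis in a Dobrushin-type norm [Ma]. Rapidly mixing lattice systems satisfy Lipschitz bounds [C.L.M.P.]. Rhee and Glynn [R.G.] obtain first derivatives without geometric ergodicity, from Lyapunov conditions which provide a solution of Poisson's equation. They allow unbounded scores, which we do not. Non-summable decay has been handled for special models, such as intermittent maps [B.T.], [Ko] and reversible diffusions in random media [M.P.].

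Suppose that the expected score forgets the initial configuration at a rate $\rho(k)$, say $k^{-\alpha}$. Estimating (1.1) term by term requires $\alpha>1$. If all the weights of a machine on $\mathbf Z^d$ move together, it requires $\alpha>d+1$. We show that the true thresholds are half of these, and we find the threshold for every order of differentiation. Put $d=0$ when a single weight moves, and let

$$\kappa=\frac{m(d+1)}2,\qquad \Sigma_m=\sum_{k\ge0}(k+1)^{\kappa-1}\rho(k).\tag{1.2}$$

*If the rate $\rho$ holds along a segment of weights and $\Sigma_m<\infty$, then $\ell$ is of class $C^m$ on that segment, and (1.1) and its analogue of order $m$ are valid* (Theorem 4.1). The network may be infinite, the score is any continuous function subject to the growth condition (D) of §2, and the constants do not depend on the size of the network. For $m=1$ it suffices to assume uniform relaxation, and uniqueness of the equilibrium, at one weight vector (Theorem 4.7).

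*The condition $\Sigma_m<\infty$ cannot be weakened*, for any nonincreasing $\rho$ decaying at most exponentially, even with cliques of cardinal at most three (Theorem 6.3). Our examples use larger and larger alphabets and potentials, and are not translation invariant. In the infinite Boltzmann example the score depends on infinitely many neurons.

Finally, for one weight and $\alpha>1/2$, a local learning rule using $n$ updates and about $n^{1/(2\alpha)}$ delays estimates the gradient with error $O(n^{-1/2+1/(4\alpha)})$. No rule does better in the worst case (Theorem 7.2).

Several ideas are borrowed. For $m=1$, $d=0$, our condition is a uniform version of the Maxwell–Woodroofe condition [M.W.], and we use the dyadic blocks associated with it [P.U.W.]. Wang and Rhee [W.R.] use the martingale size of a block of likelihood derivatives to reduce variance for geometrically ergodic chains. Square-root gains in perturbation bounds appear in [D.K.P.P.] and [L.S.Z.]. The closest model for our pair of theorems is the result of Holtz, Nazarov and Peres [H.N.P.], which links smoothness to simulation rates for independent coins.

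## 2. SYNCHRONOUS NETWORKS OF ARBITRARY SIZE

Let $S$ be a finite or countable set of neurons. Neuron $s$ has a finite alphabet $A_s$, and $\Omega=\prod_sA_s$. A clamped input is a neuron with one state. Cliques are finite subsets of $S$, and each neuron lies in finitely many of them. Given potentials $J_C$, weights $w_C$ and a temperature $T$, all neurons choose their next states independently, with laws

$$G_s(a\mid x)\propto\exp\Big[-\frac1T\sum_{C\ni s}w_CJ_C(x_{C-s},a)\Big].$$

Moving the weights to $w+\theta v$, with $|\theta|\le1$, replaces these laws by

$$G_s^\theta(a\mid x)\propto G_s(a\mid x)\,e^{\theta h_s(a,x)},\tag{2.1}$$

where $h_s(a,x)=-T^{-1}\sum_{C\ni s}v_CJ_C(x_{C-s},a)$.

Sections 3 and 4 use only (2.1), and the fact that $G_s$ and $h_s$ depend on $x$ through a finite set $N_s$ of neurons. We call any such system a *directed network*; its $G_s$ may vanish. Write $Q_\theta$ for its transition operator, $(X^t)$ for the chain, and $\partial$ for $d/d\theta$. Set

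$$\xi_s^t=h_s(X_s^t,X^{t-1})-E_\theta\big[h_s(X_s^t,X^{t-1})\mid X^{t-1}\big],\qquad b_s=\max_{x,a,a'}|h_s(a,x)-h_s(a',x)|.$$

If only the weight $w_C$ of a Boltzmann machine moves, the definition of $u_C$ in [Az] reads

$$\sum_s\xi_s^t=-\frac{v_C}T\,u_C(X^{t-1},X^t).\tag{2.2}$$

### 2.3. The hypotheses

The score $f$ is a continuous function on $\Omega$ depending only on a set $B_0$ of response units, possibly infinite. Put $B_{k+1}=B_k\cup\bigcup_{s\in B_k}N_s$, and let $\mathcal C_k$ be the space of continuous functions depending only on $B_k$. Then $Q_\theta$ maps $\mathcal C_k$ into $\mathcal C_{k+1}$. We assume that, for some $\beta>0$ and $d\ge0$,

$$\sum_{s\in B_k}b_s^2\le\beta(k+1)^d\qquad(k\ge0).\tag{D}$$

This holds with $d=0$ whenever $\sum_sb_s^2<\infty$, on any network. It holds with exponent $d$ for finite range machines on $\mathbf Z^d$, if $B_0$ is finite and the $v_CJ_C$ are uniformly bounded.

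Relaxation need not be uniform in the initial configuration. Let $V:\Omega\to[1,\infty]$ be measurable and not identically infinite. Suppose that, for some $p>1$ and $\Gamma\ge1$,

$$Q_\theta^nV^p\le\Gamma^pV^p\qquad(n\ge0,\ |\theta|\le1).\tag{V}$$

Put $\|g\|=\sup|g|/V$ and $[g]=\inf_{c\in\mathbf R}\|g-c\|$. The choice $V\equiv1$ is always allowed, and then $[g]$ is half the oscillation of $g$. From (V) we get

$$[Q_\theta^ng]\le\Gamma[g],\qquad\|Q_\theta^ng-g\|\le(\Gamma+1)[g].\tag{2.4}$$

The relaxation hypothesis is that, for a nonincreasing sequence $\rho\ge0$,

$$[Q_\theta^kf]\le\rho(k)\qquad(k\ge0,\ |\theta|\le1).\tag{R}$$

It concerns the single function $f$. Unless we say otherwise, the constants implied by $\lesssim$, $\gtrsim$, $\asymp$ depend only on $m,d,\beta,p,\Gamma$. Since $\rho$ is monotone,

$$\Sigma_m\asymp\rho(0)+\sum_{j\ge0}2^{j\kappa}\rho(2^j).\tag{2.5}$$

## 3. DERIVATIVES OVER A FINITE TIME HORIZON

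Any finite family of the $\xi_s^t$, listed by increasing time, is a sequence of martingale differences. For any fixed signs and any $q<\infty$, the Azuma–Hoeffding inequality therefore gives

$$\Big\|\sum_{(s,t)}\pm\xi_s^t\Big\|_{L^q}\le c_q\Big(\sum_{(s,t)}b_s^2\Big)^{1/2}.\tag{3.1}$$

Let $F\subset S$ satisfy $\sum_{s\in F}b_s^2<\infty$, and let $n\ge1$. Let $\Xi$ be the sum of the $\xi_s^t$ over $s\in F$, $1\le t\le n$. Let $\chi_i$ be the sum, over the same pairs, of their $i$-th cumulants given $X^{t-1}$. The first sum converges in every $L^q$ by (3.1). The others converge uniformly, their terms being $O(b_s^i)$. Define $H_i=H_i(F,n)$ by the formal identity

$$\sum_{i\ge0}H_i\frac{z^i}{i!}=\exp\Big(z\Xi-\sum_{i\ge2}\chi_i\frac{z^i}{i!}\Big).\tag{3.2}$$

Thus $H_1=\Xi$ and $H_2=\Xi^2-\chi_2$.

**3.3. LEMMA.—** *Assume* (D) *and* (V). *Let $n\ge1$, $k\ge0$ and $D^2=\beta n(n+k+1)^d$. As an operator from $\mathcal C_k$ to $\mathcal C_{n+k}$, with the uniform norms, $Q_\theta^n$ is a smooth function of $\theta$. For $g\in\mathcal C_k$ and $i\ge1$,*

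$$(\partial^iQ_\theta^n)g(x)=E_{x,\theta}\big[g(X^n)H_i(B_{n+k},n)\big],\qquad\|(\partial^iQ_\theta^n)g\|\le c_{i,p}\,\Gamma D^i[g].$$

*Proof.*— For a finite $F\subset B_{n+k}$ and a complex $z$ with $|z|\le1/(2D)$, put

$$L_F(z)=\prod_{t=1}^n\prod_{s\in F}\frac{e^{z\xi_s^t}}{E[e^{z\xi_s^t}\mid X^{t-1}]}.$$

Let $u=|z|b_s$, so that $u\le1/2$. Since $\xi_s^t$ is centered, the denominator has modulus at least $1-(e^u-1-u)\ge e^{-2u^2}$. By Hoeffding's lemma, the conditional $q$-th absolute moment of the numerator is at most $e^{q^2u^2/8}$. The factors with the same $t$ are conditionally independent, so

$$\|L_F(z)\|_{L^q}\le\exp\big[(q/8+2)|z|^2D^2\big]\le c'_q.$$

Now $L_F^{(i)}(0)=H_i(F,n)$, and Cauchy's formula gives $\|H_i(F,n)\|_{L^q}\le c'_q\,i!\,(2D)^i$.

Suppose first that $g$ depends on finitely many neurons of $B_k$, and that $F$ contains these neurons and their ancestors over $n$ steps. For real $z$, $L_F(z)$ is the likelihood ratio which changes $\theta$ into $\theta+z$ at the neurons of $F$. Hence $Q_{\theta+z}^ng(x)=E_{x,\theta}[g(X^n)L_F(z)]$. Expand in powers of $z$ and let $F$ increase to $B_{n+k}$. For $|z|<1/(2D)$ we obtain

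$$Q_{\theta+z}^ng(x)=\sum_{i\ge0}\frac{z^i}{i!}E_{x,\theta}\big[g(X^n)H_i(B_{n+k},n)\big].$$

This series converges in operator norm, and the identity extends to $\mathcal C_k$ by density. Taking $g=1$ shows that $H_i$ is centered for $i\ge1$. We may therefore subtract any constant from $g$, and the last assertion follows from Hölder's inequality and (V). ∎

## 4. THE DERIVATIVES OF THE STATIONARY SCORE

**4.1. THEOREM.—** *Let $m\ge1$. Assume* (D), (V), (R) *and $\Sigma_m<\infty$. There is a function $\ell\in C^m([-1,1])$ with the following properties.*

(a) *Whenever $V(x)<\infty$, the functions $\theta\mapsto Q_\theta^nf(x)$ converge to $\ell$ in $C^m([-1,1])$, and*

$$\ell^{(m)}(\theta)=\lim_{n\to\infty}E_{x,\theta}\big[f(X^n)H_m(B_n,n)\big],\qquad|\ell^{(m)}(\theta)|\lesssim V(x)\,\Sigma_m.\tag{4.2}$$

(b) *If $\rho(k)=(k+1)^{-\alpha}$ with $\alpha>\kappa$, the error at time $n$ in (4.2) is $\lesssim V(x)n^{\kappa-\alpha}$, with a constant depending also on $\alpha$.*

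(c) *Let $M$ be invariant for $Q_\theta$, with $M(V)<\infty$, and let $(Y^t)_{t\in\mathbf Z}$ be the corresponding stationary chain. Then $\ell(\theta)=M(f)$ and*

$$\ell'(\theta)=\sum_{k\ge0}\sum_{s\in S}\operatorname{cov}\big[f(Y^0),\xi_s^{-k}\big].\tag{4.3}$$

*This double series converges absolutely.*

By (2.2), formula (4.3) is (1.1) when one weight moves. A finite Boltzmann machine satisfies (R) with an exponential rate, so Theorem 8.21 of [Az] is a special case.

*Proof.*— Hypothesis (R) says nothing directly about the derivatives of $g_n=Q_\theta^nf$. We first control a derivative of high order $r$ by doubling the time, and then interpolate. Put

$$\Lambda_j=2^{j(d+1)/2},\qquad a_{i,j}=\sup_{|\theta|\le1}[\partial^ig_{2^j}].$$

These numbers are finite by Lemma 3.3, and $a_{0,j}\le\rho(2^j)$.

Let $n=2^j$ and $1\le k\le n$. Apply Leibniz's rule to $g_{n+k}=Q_\theta^kg_n$, and Lemma 3.3 to $Q_\theta^k$ acting on $\mathcal C_n$, for which $D\lesssim\Lambda_j$. For each fixed order $l$,

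$$\big\|\partial^lg_{n+k}-Q_\theta^k\partial^lg_n\big\|\lesssim\sum_{i<l}\Lambda_j^{l-i}a_{i,j}.\tag{4.4}$$

Fix $r>m$ so large that $\eta=(\Gamma+1)\Lambda_1^{m-r}\le1/2$. We use the Landau–Kolmogorov inequality

$$a_{i,j}\lesssim\delta^{-i}a_{0,j}+\delta^{r-i}a_{r,j}\qquad(0\le i<r,\ 0<\delta\le1).\tag{4.5}$$

It holds for every continuous seminorm. Indeed, write Taylor's formula around $\theta$ at the $r$ points $\theta\pm l\delta/r$, $0\le l<r$, with the sign chosen to stay in $[-1,1]$, and invert the Vandermonde matrix.

Take $\delta=\varepsilon/\Lambda_j$ in (4.5), with $\varepsilon\le1$. This gives

$$\sum_{i<r}\Lambda_j^{r-i}a_{i,j}\lesssim\varepsilon^{-r}\Lambda_j^r\rho(2^j)+\varepsilon a_{r,j}.$$

Insert this in (4.4), with $l=r$ and $k=n$, and use (2.4). For a small enough fixed $\varepsilon$ we get

$$a_{r,j+1}\le(\Gamma+1)a_{r,j}+O\big(\Lambda_j^r\rho(2^j)\big).$$

Thus $c_j=\Lambda_j^{m-r}a_{r,j}$ satisfies

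$$c_{j+1}\le\eta c_j+O\big(2^{j\kappa}\rho(2^j)\big),\tag{4.6}$$

and $c_0\lesssim\rho(0)$ by Lemma 3.3. Put $e_j=c_j+2^{j\kappa}\rho(2^j)$. Then (4.6) and (2.5) yield $\sum_je_j\lesssim\Sigma_m$.

Next, (4.5) with $\delta=1/\Lambda_j$ gives $\Lambda_j^{m-i}a_{i,j}\lesssim e_j$ for $i\le m$. By (4.4) and (2.4),

$$\|\partial^lg_{n+k}-\partial^lg_n\|\lesssim e_j\qquad(0\le l\le m,\ 1\le k\le n=2^j).$$

So $\theta\mapsto g_n(x)$ is a Cauchy sequence in $C^m$ whenever $V(x)<\infty$. Its limit $\ell$ does not depend on $x$, because $[g_n]\le\rho(n)\to0$. Moreover $\|\partial^mg_1\|\lesssim\rho(0)$. Together with the formula of Lemma 3.3, this proves (a).

For $n\ge2^j$ the error in (4.2) is $\lesssim V(x)\sum_{i\ge j}e_i$. In case (b), increase $r$ until $\eta<2^{\kappa-\alpha}$. Then (4.6) gives $e_j\lesssim2^{j(\kappa-\alpha)}$, and (b) follows.

For (c), we have $M(f)=M(g_n)\to\ell(\theta)$ and $M(\partial g_n)\to\ell'(\theta)$. The term $(k,s)$ of (4.3) equals $E[g_k(Y^{-k})\xi_s^{-k}]$. It vanishes for $s\notin B_k$, because simultaneous updates are conditionally independent. By Lemma 3.3, $M(\partial g_n)$ is therefore the sum of the terms with $k<n$.

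Finally, take finitely many terms with $n\le k<2n$ and $s\in B_{2n}$. The sum of their absolute values is $E[g_n(Y^{-n})W]$, where $W=\sum\pm\xi_s^{-k}$ for suitable signs. Given $Y^{-2n}$, the variable $W$ is centered. Hölder's inequality, (V) and (3.1) bound this expectation by a constant times $M(V)n^{(d+1)/2}\rho(n)$. In the same way, the terms with $k=0$ contribute $\lesssim M(V)\rho(0)$. Summing over $n=2^j$ gives a total $\lesssim M(V)\Sigma_1<\infty$. ∎

When $B_0$ is finite, this proof also works for measurable alphabets and bounded measurable $f$ and $h_s$. With a single neuron reading itself, it covers bounded exponential tilts of an arbitrary Markov kernel.

For the first derivative, nothing need be assumed about the relaxation of the perturbed machines.

**4.7. THEOREM.—** *Take $V\equiv1$. Assume* (D), *the bound* (R) *at $\theta=0$ only, and $\Sigma_1<\infty$. Suppose that $Q_0$ has a unique invariant probability $M_0$. For any choice of invariant probabilities $M_\theta$ of $Q_\theta$, the function $\theta\mapsto M_\theta(f)$ is differentiable at $0$. Its derivative is the absolutely convergent series (4.3), and has modulus $\lesssim\Sigma_1$.*

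*Proof.*— Write $Q=Q_0$. Since $Q^nf\to M_0(f)$ uniformly, telescoping and the invariance of $M_\theta$ give

$$M_\theta(f)-M_0(f)=M_\theta\big((Q_\theta-Q)f\big)+\sum_{n=1,2,4,\dots}M_\theta\big((Q_\theta^n-Q^n)Q^nf\big).$$

Divide by $\theta$. By Lemma 3.3 the first term is then $O(\rho(0))$, and the term of index $n$ is $O(n^{(d+1)/2}\rho(n))$. These bounds have sum $\lesssim\Sigma_1$.

As $\theta\to0$, every weak limit point of $M_\theta$ is $Q$-invariant, since $Q_\theta g\to Qg$ uniformly when $g$ depends on finitely many neurons. By compactness, $M_\theta\to M_0$. Also $\theta^{-1}(Q_\theta^n-Q^n)Q^nf$ converges uniformly to a continuous function. By Lemma 3.3, its integral under $M_0$ is the block $n\le k<2n$ of (4.3). The first term gives $k=0$. Dominated convergence proves the formula. The proof of absolute convergence in 4.1(c) used (R) at one value of $\theta$ only. ∎

### 4.8. Finite machines

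Suppose that $|f|\le1$, that one weight moves, and that the total variation mixing time is at most $\tau$ along the segment. We may take $\rho(k)=2^{-\lfloor k/\tau\rfloor}$, and (4.2) gives $|\ell^{(m)}|\lesssim\tau^{m/2}$. Repeated use of the resolvent of $Q$ gives $\tau^m$.

One can also bound the whole gradient. Suppose that $|J_C|\le1$, that cliques have at most $q$ neurons, and that each neuron lies in at most $q$ cliques. Then $\sum_sb_s^2\le4q^2T^{-2}\sum_Cv_C^2$. Theorem 4.7, applied in every direction, bounds the Euclidean norm of $\nabla_w\ell$ by a universal constant times $qT^{-1}\sum_k\rho(k)/\sqrt{k+1}$, whatever the number of cliques.

## 5. DIRECTED NETWORKS WITH MAXIMAL RESPONSE

In §§5–7, $d\ge0$ is an integer, $V\equiv1$ and $\beta=2^{d+2}$. We call a network *ergodic* if, for each $\theta$, its law converges weakly to the same limit from every initial configuration. We write

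$$\Delta_h\psi=h^{-m}\sum_{l=0}^m(-1)^{m-l}\binom ml\psi(lh).$$

If $\psi$ has an $m$-th derivative at $0$, then $\Delta_h\psi$ converges to it as $h\downarrow0$.

**5.1. PROPOSITION.—** *There are nearest neighbour directed networks in $\mathbf Z^{\max(d,1)}$ satisfying* (D) *and* (R), *with a score depending on one neuron, with $s\notin N_s$, with $h_s$ independent of $x$, and with the following further properties.*

(a) *If $\rho$ has finite support, the network is finite, some fixed power $Q_\theta^{n_0}$ has identical rows for every $\theta$, and $\ell^{(m)}(0)\gtrsim\Sigma_m$.*

(b) *If $\Sigma_m=\infty$, the network is ergodic and $\ell$ has no $m$-th derivative at $0$.*

*Proof.*— We may assume $\rho(0)>0$. In case (b), replace $\rho(k)$ by $\min(\rho(k),(k+1)^{-\kappa})$; by (2.5) the series still diverges. So $\rho\to0$ in both cases.

*The coins.* A toss is a sign $\epsilon$ with probability proportional to $e^{(\theta_0+\theta)\epsilon}$. Let $L_N(\theta)$ be the likelihood ratio of $N$ tosses with respect to $\theta=0$. The functions $(1+e^{-2t})^{-N}$, $N\ge1$, are analytic and are not polynomials. Choose $\theta_0=\theta_0(m)$ outside the countably many zeros of their $m$-th derivatives. Then $E_0|L_N^{(m)}(0)|>0$ for every $N$.

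By (3.2) and the central limit theorem, $N^{-m/2}L_N^{(m)}(0)$ converges in law to a nonzero multiple of the $m$-th Hermite polynomial of a Gaussian variable. With Fatou's lemma, this gives

$$E_0|L_N^{(m)}(0)|\gtrsim N^{m/2}\qquad(N\ge1).\tag{5.2}$$

Let $Z=\mathbf Z^d$ if $d\ge1$, and $Z=\{0\}\subset\mathbf Z$ if $d=0$. Each site of $Z$ makes a fresh toss at each step, and its $h_s$ is the value of that toss. Elsewhere $h_s=0$.

*The tables.* Let $|\cdot|$ be the $\ell^1$ norm. Site $s$ stores one sign for each pair $(c,a)$ such that

$$c\in Z,\qquad|c-s|\le|s|,\qquad|c-s|\le a\le3|s|,\qquad a\equiv|c-s|\pmod2.$$

The entry $(s,0)$ is its own fresh toss. An entry $(c,a)$ with $a\ge1$ is copied from the entry $(c,a-1)$ of a nearest neighbour. This neighbour is chosen closer to $c$ if $a=|c-s|$, and farther from the origin otherwise. In both cases $(c,a-1)$ satisfies the four conditions at that neighbour.

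At any time $t>a$, the entry $(c,a)$ is thus the toss made by $c$ at time $t-a$. The table of the site $s_i=(i,0,\dots,0)$, $i\ge0$, has $n_i\asymp(i+1)^{d+1}$ entries.

*The output.* Let $\phi_i\in\{\pm1\}$ be the sign of $L_{n_i}^{(m)}(0)$, viewed as a function of this table. Let $\psi_i(\theta)$ be its mean under independent tosses. By (5.2), and by Lemma 3.3 for one step of $n_i$ isolated coins,

$$\psi_i^{(m)}(0)\gtrsim(i+1)^\kappa,\qquad\sup_\theta|\psi_i^{(m+1)}|\lesssim(i+1)^{\kappa+(d+1)/2}.\tag{5.3}$$

Site $s_i$ also stores a sign $z_i$. With probability $\rho(4i+4)/\rho(4i)$, where $0/0=0$, it copies the previous value of $z_{i+1}$. Otherwise it applies $\phi_i$ to its new table. Put $f=\rho(0)z_0$. Condition (D) holds, since $b_s\le2$ and $B_k$ contains at most $(2k+1)^d$ sites of $Z$.

Trace the value of $z_0$ at time $k$ backwards. It comes from a table at a random site $s_I$, where $P(I\ge i)=\rho(4i)/\rho(0)$ for $i\le k$. If $4I<k$, that table consists of tosses made after time $0$. Two chains driven by the same randomness then have the same score. Hence $[Q_\theta^kf]\le\rho(4\lceil k/4\rceil)\le\rho(k)$, which is (R). The same coupling makes every coordinate agree with probability tending to one, so the network is ergodic. Moreover

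$$\ell=\sum_{i\ge0}p_i\psi_i,\qquad p_i=\rho(4i)-\rho(4i+4),$$

and summation by parts gives

$$\sum_ip_i(i+1)^\kappa=\sum_i\rho(4i)\big((i+1)^\kappa-i^\kappa\big)\gtrsim\Sigma_m.\tag{5.4}$$

*Case* (a). Suppose that $\rho(k)=0$ for $k\ge N$. Only tables with $4i<N$ reach the output, and their entries travel within $\{|s|<N\}$. Delete the sites with $|s|>N$, and replace missing inputs by $+1$. This changes neither $\ell$ nor the proof of (R). The remaining network forgets its initial configuration in a bounded number of steps. The lower bound follows from (5.3) and (5.4).

*Case* (b). Fix a small $\varepsilon>0$, and let $i_h=\lfloor(\varepsilon/h)^{2/(d+1)}\rfloor$. We have $\Delta_h\psi_i=\psi_i^{(m)}(\zeta)$ for some $\zeta\in[0,mh]$. So (5.3) gives $\Delta_h\psi_i\gtrsim(i+1)^\kappa$ for $i<i_h$. The other terms contribute to $\Delta_h\ell$ at most $2^mh^{-m}\rho(4i_h)\le(2/\varepsilon)^m$ in modulus. By (5.4), $\Delta_h\ell\to+\infty$. ∎

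## 6. OPTIMALITY FOR CLIQUES OF CARDINAL THREE

In a Boltzmann machine, a neuron which reads another one also acts on it. Cliques of cardinal three allow us to make this reaction negligible.

**6.1. LEMMA.—** *Let $P_\theta$ be a finite directed network with $s\notin N_s$ and $h_s(a,x)=h_s(a)$, such that $P_\theta^{n_0}$ has identical rows for $|\theta|\le1$. Let $f$ be a score with stationary mean $\ell$, and let $0<\eta<1$. There is a finite Boltzmann machine $Q_\theta$, with cliques of cardinal at most three, in which $f$ has stationary mean $\tilde\ell$ and*

$$[Q_\theta^kf]\le[P_\theta^{k-1}f]+\eta^k\quad(k\ge1,\ |\theta|\le1),\qquad|\tilde\ell^{(m)}(0)-\ell^{(m)}(0)|\le\eta.\tag{6.2}$$

*It is obtained by enlarging the alphabets and adding neurons with $b_s=0$. The original neurons keep their $b_s$ and their mutual distances in the undirected graph. One weight moves for each nonzero $h_s$.*

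*Proof.*— Write $\sigma_s$ for the original states and $G_s$ for the original laws. Fix a large integer $\nu$. For each edge $e=(s'\to s)$, where $s'\in N_s$, add a neuron $e$ whose state is a map $\gamma_e:\mathbf Z_\nu\to\mathbf Z_\nu$. Add to the state of $s$ a record $(y_e,i_e,j_e)\in A_{s'}\times\mathbf Z_\nu^2$. Take $T=1$, and define the Boltzmann factors $e^{-w_CJ_C}$ to be

$$1+\nu^2\,\mathbf 1\{y_e=\sigma_{s'},\ \gamma_e(i_e)=j_e\}\qquad\text{for }C=\{s,s',e\},$$

$$G_s\big(\sigma_s\mid(y_e)_{e\text{ entering }s}\big)+1/\nu\qquad\text{for }C=\{s\}.$$

If $h_s\ne0$, add the factor $e^{\theta h_s(\sigma_s)}$, carried by a clique made of $s$ and a new neuron with one state.

Call $e$ *live* if $\gamma_e(i_e)=j_e$. Below, $o(1)$ refers to $\nu\to\infty$, uniformly in $\theta$ and in the initial configuration.

From any configuration, the weight of a new state of $s$ depends on $(i_e,j_e)$ only through $\mathbf 1\{\gamma_e(i_e)=j_e\}$. So the new indices $i_e$ are independent and uniform, and independent of the new $\sigma$. The new $\gamma_e$ can be realized as a fresh uniform map, altered at most at the old index $i_e$. It is drawn independently of the new state of $s$. Hence, after any step, $e$ is live with probability at most $2/\nu$.

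Suppose now that no edge is live. The factors of the edges leaving $s$ then equal $1$, whatever new state $s$ chooses. For an edge entering $s$, there are $\nu$ records with $y_e=\sigma_{s'}$ and $j_e=\gamma_e(i_e)$, of total weight greater than $\nu^3$. The other records have total weight $O(\nu^2)$. The remaining factors, summed over $\sigma_s$, lie between two positive constants. Thus all new records satisfy both equalities with probability $1-o(1)$, and the law of the new $\sigma$ is within $o(1)$ of $P_\theta(\sigma,\cdot)$.

Put $n_1=n_0+3$. Up to an error $o(1)$ in total variation, the first $n_1$ steps are therefore as follows:

- $\sigma^1,\dots,\sigma^{n_1}$ is a $P_\theta$-chain;
- $y_e^t=\sigma_{s'}^{t-1}$ for $t\ge2$;
- the pairs $(i_e^t,j_e^t)$, $t\ge2$, are independent and uniform, and independent of that chain.

For the last point, note that $j_e^t=\gamma_e^{t-1}(i_e^t)$ is a value of the fresh map of time $t-1$, unless $i_e^t=i_e^{t-2}$. This exception has probability $1/\nu$.

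The first point gives $[Q_\theta^kf]\le[P_\theta^{k-1}f]+o(1)$ for $1\le k\le n_1$, and $Q_\theta^{n_1}f=\ell(\theta)+o(1)$. The three points together show that the joint law of the enlarged original neurons at times $n_1-1$ and $n_1$ is within $o(1)$ of a law which ignores the initial configuration. Given these states, the maps $\gamma_e^{n_1}$ are drawn from a fixed kernel. Consequently $[Q_\theta^{n_1}g]\le o(1)[g]$ for all $g$. Iterating this bound proves the first part of (6.2) for large $\nu$.

We also obtain $\tilde\ell\to\ell$ uniformly. Theorem 4.1, with $d=0$ and order $m+1$, bounds $\tilde\ell^{(m+1)}$ independently of $\nu$, since its constants do not involve the alphabets. The inequality of (4.5), applied to $\tilde\ell-\ell$, then gives $\tilde\ell^{(m)}(0)\to\ell^{(m)}(0)$. ∎

**6.3. THEOREM.—** *Let $m\ge1$ and $d\ge0$ be integers. Let $\rho$ be nonincreasing, with $\rho(k)\ge\eta_0^{k+1}$ for some $\eta_0>0$. Consider the Boltzmann machines with cliques of cardinal at most three which satisfy* (D) *and* (R), *with $\beta=2^{d+2}$ and $V\equiv1$.*

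(a) *Over the finite machines whose score depends on one neuron,*

$$\sup|\ell^{(m)}(0)|\asymp\Sigma_m,$$

*with constants depending only on $m$ and $d$. For $d=0$ it suffices to move one weight.*

(b) *If $\Sigma_m=\infty$, there is an infinite ergodic machine, with a continuous score depending on infinitely many neurons, for which $\ell$ has no $m$-th derivative at $0$.*

*Proof.*— The upper bound in (a) is Theorem 4.1. For the lower bound, apply Proposition 5.1(a) to the sequence $\frac12\rho(k+1)\mathbf 1_{k<N}$, and then Lemma 6.1 with $\eta$ small. By (6.2) and the lower bound on $\rho$, the resulting machine satisfies (R). It also satisfies (D). Letting $\eta\to0$ and then $N\to\infty$, we see that the supremum is $\gtrsim\Sigma_m-\rho(0)$. One isolated coin, with $f=\rho(0)\epsilon$, shows that it is also $\gtrsim\rho(0)$.

For (b), take a disjoint union of such finite machines, with scores $f_l$ bounded by $\rho(0)$ and stationary means $\ell_l$, $l\ge1$. Multiply the direction of machine $l$ by a number $\varepsilon_l\le2^{-l}$, and put $f=\sum_l\varepsilon_lf_l$. The union is ergodic and satisfies (D) and (R). Its stationary score is $\ell(\theta)=\sum_l\varepsilon_l\ell_l(\varepsilon_l\theta)$.

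We choose the machines, and steps $h_l$, by induction. First take $0<\varepsilon_l\le2^{-l}\min(1,h_1^m,\dots,h_{l-1}^m)$. Next use (a) to choose machine $l$ so that the $m$-th derivative at $0$ of the $l$-th partial sum exceeds $l$ in modulus. Then choose $h_l\le1/(ml)$ so that $\Delta_{h_l}$ of this partial sum also exceeds $l$ in modulus. The later terms change it by at most $2^m\rho(0)$. Hence $|\Delta_{h_l}\ell|\to\infty$. ∎

### 6.4. Pairwise interactions

For $m=1$ and one moving weight, three cannot be replaced by two in 6.3(a). With cliques of cardinal at most two,

$$Q(x,y)=e^{-\Phi(y)-\Psi(x,y)}/Z(x),$$

where $\Phi$ collects the singleton terms and $\Psi$ is symmetric. The equilibrium is proportional to $e^{-\Phi}Z$; compare [Az, §4]. The logarithmic derivative of this function in $w_C$ is bounded by $2\|J_C\|_\infty/T$. So $|\partial\ell/\partial w_C|\le2\|f\|_\infty\|J_C\|_\infty/T$, however slowly the machine relaxes.

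## 7. LEARNING RULES AND THE NUMBER OF DELAYS

Fix $\alpha>1/2$; constants may now depend on $\alpha$. Let $\mathcal M_\alpha$ be the class of finite Boltzmann machines with one moving weight $w_C$, such that $\sum_sb_s^2\le4$ and (R) holds with $\rho(k)=(k+1)^{-\alpha}$.

Suppose that $n\ge4$ synchronous updates are available. Let $k$ be the largest power of two not exceeding $(n/4)^{1/(2\alpha)}$. From any fixed configuration, make two independent runs $X,X'$ of length $2k$ at $\theta=0$. Let $\bar f,\bar f'$ be their average scores over the times $k<t\le2k$, and form

$$W=-\frac{v_C}T\,(\bar f-\bar f')\sum_{t=1}^{2k}u_C(X^{t-1},X^t).\tag{7.1}$$

Our estimate of $\ell'(0)$ is the mean of $\lfloor n/4k\rfloor$ independent copies of $W$. This is a centered form of the rules of [Az, §9]; for the centering of likelihood ratio estimators, see [P.S.W.]. The clique needs only its own cumulative activity and the scores fed back to it.

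**7.2. THEOREM.—** (a) *On every machine of $\mathcal M_\alpha$, this rule has root mean square error $\lesssim n^{-1/2+1/(4\alpha)}$.*

(b) *For each $n$ there are two machines in $\mathcal M_\alpha$, with cliques of cardinal at most three and the same $\Omega$, $f$ and $u_C$, such that every estimator of $\ell'(0)$ based on $n$ updates has root mean square error $\gtrsim n^{-1/2+1/(4\alpha)}$ on one of them. The estimator may observe all neurons, and may choose the configuration and $\theta$ before each update.*

*Proof.*— (a) We have $W=(\bar f-\bar f')\Xi$, where $\Xi=\sum_{t\le2k}\sum_s\xi_s^t$. The variable $\Xi$ is centered and independent of $\bar f'$. Its increments after time $t$ are orthogonal to $f(X^t)$. By Lemma 3.3, $EW$ is the average of $\partial g_t(X^0)$ over $k<t\le2k$. By 4.1(b), the bias is $\lesssim k^{1/2-\alpha}$.

To bound the variance, write

$$f(X^t)-g_k(X^{t-k})=\big(f(X^t)-g_1(X^{t-1})\big)+\sum_{l=1,2,4,\dots,k/2}\big(g_l(X^{t-l})-g_{2l}(X^{t-2l})\big).$$

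The term of index $l$ is bounded by $2\rho(l)$. Along each residue class of $t$ modulo $l$, these terms are martingale differences. Their sum over $k<t\le2k$ thus has $L^4$ norm $\lesssim l\sqrt{k/l}\,\rho(l)$. In the same way the first term contributes $\lesssim\sqrt k$. Also $|g_k-\ell(0)|\le2\rho(k)$.

Since $\alpha>1/2$, we obtain $\|\bar f-\ell(0)\|_{L^4}\lesssim k^{-1/2}$. By (3.1), $\|\Xi\|_{L^4}\lesssim k^{1/2}$, so $EW^2\lesssim1$. The total error is $\lesssim\sqrt{k/n}+k^{1/2-\alpha}$, as required.

(b) Take the network of 5.1(a) for $m=1$, $d=0$ and the sequence $\mathbf 1_{k<N}$. The stationary mean of its output $z_0$ has derivative $\gtrsim\sqrt N$. Put $\varepsilon=\frac12(N+2)^{-\alpha}$. Add a neuron $o$ which reads $z_0$ and draws a sign $\sigma_o$ of mean $\varepsilon z_0$ in one network, and of mean $-\varepsilon z_0$ in the other. Take $f=\sigma_o$, and apply the construction of Lemma 6.1 to both networks, with the same large $\nu$.

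No edge leaves $o$, so $|Q_\theta f|\le\varepsilon$. Hence $[Q_\theta^kf]\le\varepsilon$ for all $k\ge1$. For $k\ge N+2$, (6.2) gives $[Q_\theta^kf]\le\eta^k$. For small $\eta$, both machines thus belong to $\mathcal M_\alpha$, and their values of $\ell'(0)$ differ by $\gtrsim\varepsilon\sqrt N$.

Their transitions differ only in the law of $\sigma_o$ given the record of $o$. In particular $u_C$ is the same. From any configuration and for any $\theta$, the relative entropy of one update is $O(\varepsilon^2)$. By the chain rule, that of the whole experiment is $O(n\varepsilon^2)$.

Take $N$ to be a large constant times $n^{1/(2\alpha)}$. By Pinsker's inequality, the two laws of the observations are then at total variation distance at most $1/2$. So under one of them, with probability at least $1/4$, the estimator misses by at least half the difference of the two derivatives. Finally $\varepsilon\sqrt N\asymp n^{-1/2+1/(4\alpha)}$. ∎

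## 8. DEPENDENCE ON THE TEMPERATURE

A change of temperature moves all the weights at once. Theorem 4.7 extends the temperature gradient of [Az, §10] to infinite lattices.

**8.1. PROPOSITION.—** *Consider a Boltzmann machine on $\mathbf Z^d$, with cliques of bounded diameter and $\sup_C\|w_CJ_C\|_\infty<\infty$. Let $f$ depend on finitely many neurons. Suppose that at temperature $T$ the invariant probability is unique, and that*

$$\sum_{k\ge1}k^{(d-1)/2}\operatorname{osc}(Q^kf)<\infty.$$

*Then, for any choice of invariant probabilities at neighbouring temperatures, the expected score is differentiable at $T$, and*

$$\frac{\partial\ell}{\partial T}=\frac1{T^2}\sum_{k\ge0}\sum_Cw_C\operatorname{cov}\big[f(Y^0),u_C(Y^{-k-1},Y^{-k})\big].$$

*Proof.*— The direction $v=w$ satisfies (D) for some $\beta$, and the parameter $\theta$ corresponds to the temperature $T/(1+\theta)$. Apply Theorem 4.7 with $\rho(k)=[Q^kf]$, which is nonincreasing. For each $k$, only finitely many neurons contribute to (4.3), and we regroup their terms by cliques. ∎

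We do not know whether the thresholds of this paper can be lowered for translation invariant machines with a fixed alphabet. The examples of §§5–6 do not belong to that class.
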